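\documentclass{article}
\usepackage{times}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ten}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\W}{\ten{W}}
\newcommand{\Y}{\ten{Y}}
\newcommand{\T}{\ten{T}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LRR}{\mathrm{LRR}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{The Price of Fixing the Output Bases in\\ Higher-Order Low-Rank Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
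\maketitle

\begin{abstract}
Higher-order low-rank regression (HOLRR) computes one ordered basis for each of the $p$
output modes from the responses alone. These bases give a $(p+1)$-approximation for every
input matrix, kernel, ridge parameter and multilinear rank. We ask for the best guarantee
that any bases fixed in this way can offer. For an increasing sequence of ranks, the
optimal factor valid for all $p$ is exactly $5$, and it is $1+e$ if the bases may be
random. For all ranks at once it is $O(\sqrt{p\log p})$ and
$\Omega(\sqrt{p\log\log p})$. It follows that the higher-order SVD is far from being the
Tucker decomposition with the best truncations.
\end{abstract}

\section{Introduction}

The HOLRR algorithm of \citet{RK16} fits a linear map from vectors to tensors of order $p$
under a multilinear rank constraint, and its loss is at most $p+1$ times the optimum. Its
output factors have a special property. They are eigenvectors of matrices formed from the
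responses, so they ignore the inputs, the kernel and the ridge parameter, and the ranks
only determine how many of them are kept. The responses can therefore be put in one
coordinate system before any model is chosen, and each model is obtained by dropping
coordinates.

How much of the factor $p+1$ does this property really cost? We allow arbitrary ordered
orthonormal bases, chosen from the responses and the set of ranks they must serve. We
compare the resulting models with the optimum that knows the inputs and the ranks.
Table~\ref{tab:results} gives the answer. Ignoring the inputs costs a factor $2$. Serving
a whole chain of ranks, such as all tuples $(r,\dots,r)$, raises the factor to $5$. Growth
with $p$ is caused only by incomparable ranks, and its exponent is $1/2$. The order is
exactly $\sqrt p$ for grids with a bounded number of ranks per mode, and it is strictly
larger when all ranks must be served.

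\begin{table}[ht]
\centering
\caption{Best worst-case factor for output bases fixed in advance. The factor of HOLRR is
$p+1$ in every row. The terms $o(1)$ refer to $p\to\infty$.}
\label{tab:results}
\vspace{0.1cm}
\begin{tabular}{l|cc}
\hline
Output ranks to be served & Upper bound & Lower bound\\
\hline
one tuple & $2$ & $2$\\
a chain & $5$ & $5-o(1)$\\
a chain, with random bases & $1+e$ & $1+e-o(1)$\\
$g$ reduced ranks per mode & $1+4\sqrt{gp}$ & $\sqrt{p/2}$\\
all tuples & $1+4\sqrt{p\ln(ep)}$ & $\Omega(\sqrt{p\ln\ln p})$\\
\hline
\end{tabular}
\end{table}

The upper bounds come from splicing unrelated Tucker approximations into one system of
bases in such a way that their squared errors add. The table assumes optimal Tucker
approximations, which are NP-hard to compute in general \citep{HL13}. We state the
theorems for an arbitrary approximate solver, and all the remaining work takes polynomial
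time. The lower bounds hold regardless of running time.

\paragraph{Related work.}
HOLRR takes its output bases from the higher-order SVD (HOSVD) of \citet{DDV00}, whose
truncations are nested and quasi-optimal; see \citet{Nouy15} for a survey. \citet{FG25}
showed that the HOSVD bound is tight, already at rank $(2,\dots,2)$, and that sequential
truncation and higher-order orthogonal iteration have the same worst case. With identity
inputs and no ridge term, HOLRR is the truncated HOSVD of a tensor of order $p+1$, so its
factor is tight too. These lower bounds concern particular algorithms. We know of no
earlier bases with a better simultaneous guarantee, and of no quantitative lower bound
that applies to all bases. For tensor rank, \citet{VNVM14} showed that decompositions with
exactly optimal truncations generically fail to exist. For vector outputs, \citet{TL12}
compress the responses without the inputs, and \citet{CL12} do so with them.

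Two ideas are borrowed from combinatorial optimization. For chains we use the doubling
method of incremental approximation \citep{LNRW06,CKNY06}. Like \citet{CKNY06} for
$k$-medians, we derive the matching lower bound from online bidding. For general sets of
ranks we use a greedy rule inspired by universal set cover, where the stretch on $n$
elements is $O(\sqrt{n\log n})$ and $\Omega(\sqrt n)$ \citep{JLNRS05,ELPRU24}. The elements
to be covered here are basis vectors, whose number is not bounded in terms of $p$, so that
upper bound does not give ours.

\paragraph{Paper outline.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} states the problem and
proves the upper bounds, and Section~\ref{sec:ext} extends them. The lower bounds are
proved in Section~\ref{sec:lower}.

\section{Preliminaries}
\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and order tuples coordinatewise. A \emph{chain} is a totally
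ordered set of tuples. Fibers, matricizations and the mode products $\times_n$ are as in
\citet{KB09}.

\subsection{Tensors and Tucker Approximation}

The $N$ responses are stacked in $\Y\in\R^{N\times d_1\times\cdots\times d_p}$. By
\emph{output mode} $i$ we mean mode $i+1$ of this tensor. It is convenient to describe an
approximation by what it discards. The output rank $(R_1,\dots,R_p)$ corresponds to the
\emph{corank} $k=(k_1,\dots,k_p)$ with $k_i=d_i-R_i$.

Let $V=(V_1,\dots,V_p)$ be subspaces $V_i\subseteq\R^{d_i}$ with orthogonal projectors
$\Q_i$. Define
\[
\Pi_V\T=\T\times_2(\I-\Q_1)\times_3\cdots\times_{p+1}(\I-\Q_p),
\qquad c(V)=\norm{\Y-\Pi_V\Y}_F^2 .
\]
The map $\Pi_V$ is an orthogonal projection, and $c(V)$ does not decrease when the $V_i$
grow. The best Tucker error at corank $k$ is
\[
E(k)=\min\{c(V):\ \dim V_i=k_i\text{ for all }i\}.
\]
Let $\lambda_{i,1}\le\dots\le\lambda_{i,d_i}$ be the eigenvalues of
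$\mathbf S_i=\mathbf Y_{(i+1)}\mathbf Y_{(i+1)}^\top$. Monotonicity gives
$c(V)\ge\Tr(\Q_i\mathbf S_i)$, and hence
\begin{equation}
\label{eq:tail}
\lambda_{i,1}+\dots+\lambda_{i,k_i}\le E(k)\qquad\text{for every }i\in[p].
\end{equation}

\subsection{Low-Rank Regression}

For inputs $\X\in\R^{N\times d_0}$ and $\gamma\ge0$, the loss of
$\W\in\R^{d_0\times d_1\times\cdots\times d_p}$ is
\[
\Loss(\W)=\norm{\W\times_1\X-\Y}_F^2+\gamma\norm{\W}_F^2 .
\]
Let $\OPT$ be its infimum subject to $\rank(\W)\le(R_0,d_1-k_1,\dots,d_p-k_p)$. Let
$\W_{\LRR}$ minimize $\Loss$ subject only to the bound $R_0$ on the mode-$1$ rank. This is
ordinary reduced-rank regression. HOLRR returns $\Pi_V\W_{\LRR}$, where $V_i$ is spanned by
the $k_i$ lowest eigenvectors of $\mathbf S_i$.

\section{Output Bases for Many Regression Problems}
\label{sec:main}

\subsection{Problem Formulation}

A \emph{frame} consists of an orthonormal basis $\vv_{i,1},\dots,\vv_{i,d_i}$ for each
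output mode, listed in the order in which the vectors are discarded. At corank $k$ it
discards the subspaces
\[
V(k)_i=\operatorname{span}(\vv_{i,1},\dots,\vv_{i,k_i}).
\]

Fix $\Y$ and a set $\F$ of coranks. A \emph{task} is a choice of $\X$ (with any number of
columns), $\gamma$, $R_0$ and $k\in\F$. The loss of a frame on a task is the least value of
$\Loss(\W)$ over tensors of mode-$1$ rank at most $R_0$ with $\W=\Pi_{V(k)}\W$. The frame
\emph{achieves ratio} $\beta$ if this loss is at most $\beta\,\OPT$ on every task. For a
random frame we require this of the expected loss on each fixed task.

Our upper bounds are attained by the closed formula $\Pi_{V(k)}\W_{\LRR}$. They change
HOLRR only in its choice of frame, and they rest on the following variant of the argument
of \citet{RK16}.

\begin{proposition}
\label{prop:reduce}
For every task and every $V$,
\[
\Loss(\Pi_V\W_{\LRR})\le\OPT+c(V)\qquad\text{and}\qquad E(k)\le\OPT .
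\]
Thus a frame with $c(V(k))\le\rho E(k)$ for all $k\in\F$ achieves ratio $1+\rho$. The same
holds in expectation for random frames.
\end{proposition}

\begin{proof}
The residual of $\Pi_V\W_{\LRR}$ is the sum of the orthogonal tensors
$\Pi_V(\W_{\LRR}\times_1\X-\Y)$ and $\Pi_V\Y-\Y$. Since $\Pi_V$ is a contraction, the loss
is at most $\Loss(\W_{\LRR})+c(V)$. Also $\Loss(\W_{\LRR})\le\OPT$.

For the second inequality let $\W$ be feasible. Choose $V_i$ of dimension $k_i$ orthogonal
to the fibers of $\W$ in output mode $i$. Then $\W\times_1\X$ is in the range of $\Pi_V$,
so $\Loss(\W)\ge c(V)\ge E(k)$.
\end{proof}

\subsection{Splicing Tucker Approximations}

Suppose that a Tucker solver has supplied, for each $k\in\F$, subspaces $V^k$ with
\[
\dim V^k_i=k_i,\qquad c_k:=c(V^k)\le\alpha E(k).
\]
Here $\alpha\ge1$, and an exact solver has $\alpha=1$. No relation between the different
$V^k$ is assumed. One cannot merge them by taking sums of subspaces, because two nearly
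parallel directions of low energy can span a direction of high energy. We select vectors by
intersection instead, with the dimension count familiar from the Courant--Fischer theorem.

A \emph{position} is a pair $(i,s)$ with $s\in[d_i]$. The corank $k$ \emph{covers} it if
$s\le k_i$. A \emph{labeling} gives each position either a member of $\F$ that covers it or
the symbol $*$.

\begin{algorithm}[ht]
\caption{\texttt{Splice}}
\label{alg:splice}
\begin{algorithmic}[1]
\REQUIRE $\Y$, the subspaces $V^k$ for $k\in\F$, and a labeling.
\FOR{$i=1,\dots,p$ and $s=1,\dots,d_i$}
\IF{$(i,s)$ has a label $k\in\F$}
\STATE $H\leftarrow V^k_i$
\ELSE
\STATE $H\leftarrow$ span of the $s$ lowest eigenvectors of $\mathbf S_i$
\ENDIF
\STATE $\vv_{i,s}\leftarrow$ a unit vector of $H$ orthogonal to $\vv_{i,1},\dots,\vv_{i,s-1}$
\ENDFOR
\STATE \textbf{return} the frame $(\vv_{i,s})$
\end{algorithmic}
\end{algorithm}

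\begin{proposition}
\label{prop:splice}
Algorithm~\ref{alg:splice} returns a frame. For a corank $k$, let $J(k)\subseteq\F$ be the
set of labels other than $*$ on the positions covered by $k$. Then
\[
c(V(k))\le\sum_{k'\in J(k)}c_{k'}
+\sum_{\substack{(i,s)\text{ labeled }*\\ s\le k_i}}\lambda_{i,s}.
\]
\end{proposition}

\begin{proof}
At position $(i,s)$ we have $\dim H\ge s$ and there are $s-1$ orthogonality constraints, so
$\vv_{i,s}$ exists.

Express $\Y$ in the frame, with entries $y_{n,s_1,\dots,s_p}$. For a set $P$ of positions,
let $\phi(P)$ be the sum of the squares of the entries having $(i,s_i)\in P$ for some $i$.
Then $\phi(P\cup P')\le\phi(P)+\phi(P')$. Moreover $\phi(P)=c(V)$, where $V_i$ is spanned
by the $\vv_{i,s}$ with $(i,s)\in P$.

The vectors labeled $k'$ span subspaces of the $V^{k'}_i$. By monotonicity, their positions
together have $\phi\le c_{k'}$. A single position labeled $*$ has
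$\phi=\vv_{i,s}^\top\mathbf S_i\vv_{i,s}\le\lambda_{i,s}$. Adding these bounds proves the
claim.
\end{proof}

Each label is paid for once, however many modes use it. For example, two labels give
$E(\max(k,k'))\le E(k)+E(k')$. Labeling every position $*$ and using~\eqref{eq:tail} gives
the factor $p+1$ of HOLRR.

\subsection{Theoretical Analysis}

\paragraph{Guarantees for chains.}
If $\F=\{k\}$, we discard $V^k$ and achieve ratio $1+\alpha$. On a longer chain it is enough
to keep solutions whose errors grow geometrically.

\begin{theorem}
\label{thm:chain}
Let $\F$ be a union of $w$ chains. There is a frame with $c(V(k))\le4w\,c_k$ for all
$k\in\F$, and a random frame with $\mathbb E\,c(V(k))\le ew\,c_k$ for all $k\in\F$. They
achieve ratios $1+4\alpha w$ and $1+e\alpha w$.
\end{theorem}

\begin{proof}
Take thresholds $b_j=2^j$ for $j\in\mathbb Z$. For each $j$ and each chain, \emph{select}
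the largest member $k$ of the chain with $c_k\le b_j$, if there is one. Label each position
with a selected corank of least cost that covers it, or with $*$ if there is none.

Suppose that $c_k\le b_j$. The corank selected at $b_j$ in the chain of $k$ is at least
$k$. Hence no position covered by $k$ is labeled $*$, and all members of $J(k)$ cost at most
$b_j$. A corank of cost at most $b_j$ that is selected at a higher threshold is also
selected at $b_j$. Thus all members of $J(k)$ are selected at thresholds up to $b_j$, and
Proposition~\ref{prop:splice} gives
\[
c(V(k))\le w\sum_{l\le j}b_l .
\]
If $c_k=0$, let $j\to-\infty$. Otherwise take the least $j$ with $c_k\le b_j$. The sum is
then $2b_j<4c_k$.

For the random frame use $b_j=e^{j+\xi}$ with $\xi$ uniform in $[0,1)$. For $c_k>0$, the
least threshold $b_j\ge c_k$ has mean $(e-1)c_k$, and the sum equals $b_j\,e/(e-1)$.
\end{proof}

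\paragraph{Guarantees for arbitrary ranks.}
For general $\F$ we use the solution $V^k$ only where it is much cheaper than the
eigenvectors it replaces.

\begin{theorem}
\label{thm:all}
Suppose that each $k_i$ takes at most $g\ge1$ nonzero values on $\F$, and let
$\mu=\min\{g,\ln(ep)\}$. There is a frame with
\[
c(V(k))\le4\sqrt{\alpha\mu p}\;E(k)\qquad\text{for all }k\in\F .
\]
In particular, every $\Y$ has a frame that achieves ratio $1+4\sqrt{p\ln(ep)}$ for all
ranks simultaneously.
\end{theorem}

\begin{proof}
\emph{Blocks and levels.} Let $0=s_0<s_1<\cdots$ list zero and the nonzero values of $k_i$
on $\F$. The positions $(i,s)$ with $s_{j-1}<s\le s_j$ form a \emph{block} $a$, with weight
and height
\[
\omega(a)=\sum_{s_{j-1}<s\le s_j}\lambda_{i,s},\qquad h(a)=\sum_{s\le s_j}\lambda_{i,s}.
\]
The positions covered by any $k\in\F$ form a union of blocks. By~\eqref{eq:tail}, these
blocks have height at most $E(k)$. A block has \emph{level} $\ell\in\mathbb Z$ if
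$2^{\ell-1}<h(a)\le2^\ell$. Blocks of height zero have weight zero and no level. Let $Z_\ell$
be the total weight at level $\ell$.

\emph{The labeling.} Put $B=\frac12\sqrt{\alpha\mu p}$ and start with all positions labeled
$*$. Let $z_\ell(k)$ be the weight of the blocks of level $\ell$ that are covered by $k$ and
still labeled $*$. While some $k\in\F$ and $\ell$ satisfy
\[
B2^\ell z_\ell(k)>Z_\ell\,c_k,
\]
give these blocks the label $k$. Each step relabels at least one block, so the process
stops. The weights relabeled at level $\ell$ sum to at most $Z_\ell$. Therefore the labels
used at that level have total cost at most $B2^\ell$.

\emph{The error.} Fix $k\in\F$ and write $E=E(k)$. If $E=0$, then $k$ covers only blocks of
height zero, and Proposition~\ref{prop:splice} gives $c(V(k))=0$. Otherwise all levels that
meet the positions covered by $k$ are at most $L=\lceil\log_2E\rceil$. The first sum in
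Proposition~\ref{prop:splice} is then at most $\sum_{\ell\le L}B2^\ell\le4BE$.

The second sum is $\sum_{\ell\le L}z_\ell(k)$. By the stopping rule it is at most
\begin{equation}
\label{eq:residual}
\sum_{\ell\le L}Z_\ell\min\Big\{1,\frac{\alpha E}{B2^\ell}\Big\}
\le\sum_{a:\ 0<h(a)\le2E}\omega(a)\min\Big\{1,\frac{\alpha E}{B\,h(a)}\Big\}.
\end{equation}
We bound the contribution of one mode in two ways. It has at most $g$ blocks, and each
contributes at most $\alpha E/B$ because $\omega(a)\le h(a)$. Also, the intervals
$(h(a)-\omega(a),h(a)]$ of its blocks are disjoint, so its contribution is at most
\[
\int_0^{2E}\min\Big\{1,\frac{\alpha E}{Bx}\Big\}\,dx
\le\frac{\alpha E}{B}\Big(1+\max\Big\{0,\ln\frac{2B}{\alpha}\Big\}\Big)
\le\frac{\alpha E}{B}\ln(ep).
\]
The last step uses $2B/\alpha\le\sqrt{\mu p}\le p$. Thus~\eqref{eq:residual} is at most
$\alpha\mu pE/B$, and
\[
c(V(k))\le\Big(4B+\frac{\alpha\mu p}{B}\Big)E=4\sqrt{\alpha\mu p}\;E.\qedhere
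\]
\end{proof}

\paragraph{Complexity analysis.}
Both constructions call the solver once for each member of $\F$, and
$|\F|\le d_1\cdots d_p$ is at most the size of one response. The labeling in
Theorem~\ref{thm:all} takes at most $\sum_id_i$ steps, and splicing is linear algebra on
$d_i\times d_i$ matrices. None of this involves $\X$. Afterwards one expresses $\W_{\LRR}$
in the frame and obtains the model of each output rank by deleting slices.

\section{Extensions}
\label{sec:ext}

\paragraph{Kernels.}
In a feature space, projecting the first mode of $\W$ onto the span of the $N$ training
features preserves the fitted values and increases neither the norm nor any rank. A kernel
problem is therefore a task in which $\X\X^\top$ is the Gram matrix. One frame serves all
kernels, with the ratios proved above.

\paragraph{Size budgets.}
Suppose that output ranks matter only through some measure of size, such as
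$R_1\cdots R_p$. \citet{GFFM23} study this kind of constraint for a single budget, using the
higher-order singular values. Order $\F$ by size, breaking ties in a fixed way. At each
threshold $b_j$, select the first member of cost at most $b_j$. The proof of
Theorem~\ref{thm:chain} then gives, for every $k\in\F$, a selected $k'$ of no greater size
with $c(V(k'))\le4c_k$. By Proposition~\ref{prop:reduce}, one frame provides for every
budget and every $(\X,\gamma,R_0)$ a model within $1+4\alpha$ of the best model that meets
the budget.

\paragraph{Tucker truncation.}
Take $N=1$ and $\alpha=1$. By Theorem~\ref{thm:chain}, every tensor of order $p$ has a Tucker
decomposition whose truncation to rank $(r,\dots,r)$ has at most twice the optimal error in
Frobenius norm, for every $r$. By Theorem~\ref{thm:all}, it has one whose truncations to
all ranks are within a factor $2(p\ln(ep))^{1/4}$ of optimal. The HOSVD has the factor
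$\sqrt p$ in both cases.

The proofs of Theorems~\ref{thm:five} and~\ref{thm:loglog} below bound $c(V(k))/E(k)$
directly. Regarding the sample mode as one more mode, which is never truncated, they show
that the constant $2$ for chains and the exponent $1/4$ for all ranks are optimal.

\section{Lower Bounds}
\label{sec:lower}

All our instances are built from \emph{atoms}. An atom $A$ has a mass $m_A>0$ and is
\emph{incident} to some of the output modes. In each incident mode $i$ it owns a coordinate
subspace $H_{i,A}$ of some dimension $k^A_i\ge1$. The space $\R^{d_i}$ is the orthogonal sum
of these subspaces and one spare line. If $A$ is not incident to $i$, we put $k_i^A=0$ and
let $H_{i,A}$ be the spare line.

The responses belonging to $A$ are all products $\ee_{j_1}\otimes\cdots\otimes\ee_{j_p}$ of
coordinate vectors $\ee_{j_i}\in H_{i,A}$. They are scaled equally, so that their squared
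norms sum to $m_A$. Let $\mathbf P_{i,A}$ project onto $H_{i,A}$. Summing over the responses
gives
\begin{equation}
\label{eq:atoms}
\begin{gathered}
c(V)=\sum_Ac_A(V),\qquad c_A(V)=m_A\Big(1-\prod_{i=1}^p(1-f_{i,A})\Big),\\
f_{i,A}=\frac{\Tr(\Q_i\mathbf P_{i,A})}{\dim H_{i,A}}\in[0,1].
\end{gathered}
\end{equation}

\begin{proposition}
\label{prop:task}
For every atom $S$ there is a task of corank $k^S$ with $\OPT\le m_S$ on which every frame
has loss at least
\[
m_S+\sum_{A\ne S}c_A(V(k^S))\ \ge\ c(V(k^S)).
\]
\end{proposition}

\begin{proof}
Let $\gamma=0$ and $R_0=N$. Let $\X$ be the $N\times N$ identity with the rows belonging to
$S$ set to zero. The tensor $\Y\times_1\X$ has loss $m_S$. It is feasible, because its
fibers in each mode $i$ incident to $S$ are orthogonal to $H_{i,S}$. Every model predicts
zero on the samples of $S$. A model in the range of $\Pi_V$ also loses at least $c_A(V)$ on
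the samples of each other atom $A$.
\end{proof}

\subsection{Chains of Ranks}

A \emph{bid set} is a subset of $[n]$ containing $n$. Against $T\in[n]$ it pays the sum of
its elements below $T$, plus its least element that is at least $T$. We use Theorem~4(b) of
\citet{CKNY06}: for each $\rho<4$ there is an $n$ such that no bid set pays at most $\rho T$
against every $T\in[n]$. For $\rho<e$ the same holds for the expected payment of a random
bid set.

\begin{theorem}
\label{thm:five}
Let $\varepsilon>0$.
\begin{enumerate}
\item[(i)] For every $p$ there are responses and a single output rank for which no frame,
random or not, achieves ratio $2-\varepsilon$.
\item[(ii)] For all large $p$ there are responses and a chain of output ranks of the form
$(r,\dots,r)$ for which no frame achieves ratio $5-\varepsilon$, and likewise no random
frame achieves ratio $1+e-\varepsilon$.
\end{enumerate}
\end{theorem}

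\begin{proof}
Fix $n\ge1$ and $M\ge2$, and put $K_b=(4M)^b$. For each $b\in[n]$ take $M$ atoms of mass
$b$, incident to every mode with dimension $K_b$. All $d_i$ are equal. Let $\F$ consist of
the coranks $(K_T,\dots,K_T)$ for $T\in[n]$, and write $c^T$ for the error $c(V(k))$ of a
frame at this corank.

Average Proposition~\ref{prop:task} over the $M$ atoms of mass $T$. A frame achieving ratio
$\beta$ must satisfy
\begin{equation}
\label{eq:plusone}
T+(1-1/M)\,\mathbb E\,c^T\le\beta T\qquad\text{for all }T\in[n].
\end{equation}
For (i) take $n=1$. Then $c^1\ge\sum_Af_{1,A}\ge(K_1-1)/K_1$, and the claim follows for
large $M$.

For (ii) put $\eta=p/(nMK_n)$. Call $A$ \emph{saturated at} $T$ if $\sum_if_{i,A}\ge\eta$ at
corank $(K_T,\dots,K_T)$. Such an atom contributes at least $(1-e^{-\eta})m_A$ to $c^T$. It
stays saturated when $T$ increases, because the discarded subspaces are nested.

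In each mode, the spare line and the atoms of mass below $T$ have total dimension
$1+M\sum_{b<T}K_b\le K_T/2$. Hence
\[
\sum_{A:\,m_A\ge T}\ \sum_{i=1}^pf_{i,A}\ge\frac{pK_T}{2K_n}\ge\frac{p}{K_n}.
\]
There are $nM$ atoms, so some atom of mass $b(T)\ge T$ is saturated at $T$.

Consider the bid set $\{b(T):T\in[n]\}$. A bid $b(T')<T$ has $T'<T$, so it is the mass of an
atom saturated at $T$. The least bid that is at least $T$ is at most $b(T)$. The payment
against $T$ is therefore at most the total mass saturated at $T$, which is at most
$c^T/(1-e^{-\eta})$. By~\eqref{eq:plusone}, its expectation is at most
\[
\frac{\beta-1}{(1-1/M)(1-e^{-\eta})}\;T .
\]
Choose $n$, then $M$, then $p$ large, and apply the bidding theorem.
\end{proof}

\subsection{Grids of Ranks}

The next example is a tensor analogue of the square-root obstruction for universal set
cover. It shows that Theorem~\ref{thm:chain} has the right order in $w$, and that
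Theorem~\ref{thm:all} has the right order in $p$ when $g$ is fixed.

\begin{theorem}
\label{thm:grid}
Let $w\ge2$ and $p\ge\binom w2$. There are responses with all $d_i\le3$ and a set
$\F\subseteq\{0,1\}^p$ of $w$ coranks for which no frame, random or not, achieves a ratio
below $(w+1)/2$. For the largest admissible $w$, this exceeds $\sqrt{p/2}$.
\end{theorem}

\begin{proof}
Index $\binom w2$ of the modes by the pairs $uv$ of elements of $[w]$. Each $u\in[w]$ is an
atom of mass $1$, incident with dimension $1$ to the pairs containing it. Add an atom $0$ of
mass $(w-1)/2$ with no incidences. Let $\F=\{k^u:u\in[w]\}$.

The first vector of the frame in mode $uv$ has squared coordinates $f_{uv,u}$, $f_{uv,v}$
and $f_{uv,0}$, which sum to $1$. By~\eqref{eq:atoms} and Proposition~\ref{prop:task}, the
loss on the task of $u$ is at least
\[
1+\sum_{v\ne u}f_{uv,v}+\frac{w-1}2\max_{v\ne u}f_{uv,0}
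\ \ge\ 1+\sum_{v\ne u}\Big(f_{uv,v}+\frac12f_{uv,0}\Big).
\]
These bounds sum over $u$ to $w+\binom w2$, so their average is $(w+1)/2$. Each task has
$\OPT\le1$. Finally, the largest admissible $w$ satisfies $(w+1)^2>2p$.
\end{proof}

\subsection{All Ranks}

When all ranks must be served, a mode can take part in several conflicts at different
scales. This forces the ratio above $\sqrt p$.

\begin{theorem}
\label{thm:loglog}
There is a constant $c_0>0$ such that for all large $p$ there are responses for which no
frame, random or not, achieves ratio $c_0\sqrt{p\ln\ln p}$ for all ranks.
\end{theorem}

We create $O(q)$ families of atoms and $q^2$ conflicts, each between two families. In each
conflict the frame has to increase the error on the tasks of one of the two. Conflicts at
well separated scales share the same modes.

\begin{proof}
Let $q$ be the largest integer with $q^{16q+3}\le p$, and put $\Lambda=q^4$. Then
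$\ln p=O(q\ln q)$, so $\ln q=\Omega(\ln\ln p)$.

\emph{Step 1: tracks.} The injective map $(u,t)\mapsto(u+3t,t-1)$ partitions $[q]^2$ into
maximal paths, which we call \emph{tracks}. Along a track $t$ strictly decreases, while $u$
and $u+t$ strictly increase. Let $n_\theta\le q$ be the number of pairs in the track
$\theta$, and put $\nu=\sum_\theta n_\theta^2\le q^3$.

If $u\le q/2$ and $t\ge\sqrt q$, then at least $\lfloor q/(6t)\rfloor$ steps from $(u,t)$
stay in $[q]^2$. Its track therefore has at least $q/(6t)$ pairs. Since $\nu$ is the sum
over all pairs of the length of their track,
\begin{equation}
\label{eq:nu}
\nu\ge\lfloor q/2\rfloor\sum_{\sqrt q\le t\le q}\frac q{6t}=\Omega(q^2\ln q).
\end{equation}
Let $\sigma=\lfloor\sqrt{p/\nu}\rfloor\ge\Lambda^{2q}$ and $s_\theta=\sigma n_\theta$. Give
each track $\theta$ its own $s_\theta^2$ output modes. This uses $\sigma^2\nu\le p$ modes.
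The remaining modes have no incidences.

\emph{Step 2: atoms.} For each $u\in[q]$ take a family $P_u$ of $\sigma^2$ atoms of mass
$\Lambda^u$, called \emph{probes}. For $2\le v\le2q$ take a family $T_v$ of $\sigma$ atoms
of mass $\Lambda^v$, called \emph{targets}. For each pair $I=(u,t)$, lying on a track
$\theta$, and each mode of $\theta$, make
\begin{itemize}
\item each atom of $P_u$ incident to the mode with probability $\Lambda^{-t}/s_\theta$;
\item each atom of $T_{u+t}$ incident to the mode with probability $\Lambda^{t}/s_\theta$.
\end{itemize}
All choices are independent, and both kinds of incidence have dimension $\Lambda^u$. We say
that $P_u$ and $T_{u+t}$ \emph{use} $I$. A family uses at most one pair on each track.

Let a family $G$ use $I=(u,t)$ on $\theta$. Let $A$ be incident to a mode $i$ of $\theta$
through the pair $I'=(u',t')$. We say that $A$ is \emph{charged to $G$ at $i$} in the
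following cases:
\begin{itemize}
\item $G$ is a probe family, $A$ is a target, and $I'=I$;
\item $G$ is a target family and $A$ is a probe;
\item $G$ is a target family, $A$ is a target, and $I'$ comes after $I$.
\end{itemize}
In each case $A\notin G$. For $S\in G$, let $C(S,A)$ be the set of modes incident to $S$ at
which $A$ is charged to $G$. Define
\[
D(S,A)=\sum_{i\in C(S,A)}\min\{1,\Lambda^{u-u'}\},
\]
where $u$ and $u'$ depend on the track of $i$.

\emph{Step 3: a good outcome.} We claim that with positive probability all of the following
hold.
\begin{enumerate}
\item[(a)] On each track used by its family, every atom has at most twice its expected
number of incidences.
\item[(b)] For every family $G$ and every mode $i$ of a track it uses, the set $G_i$ of its
atoms incident to $i$ has between half and twice its expected size.
\item[(c)] Whenever $A$ is charged to $G$ at $i$, the average of $D(S,A)$ over $S\in G_i$ is
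at most $9$.
\end{enumerate}
The expectations in (a) are at least $\sigma\Lambda^{-q}$. Those in (b) are
$\Lambda^t/n_\theta$ for targets and $\sigma\Lambda^{-t}/n_\theta$ for probes. All are at
least $q^3$. By Chernoff's bound, each of these conditions fails with probability
$e^{-\Omega(q^3)}$.

For (c), fix $G$, $i$ and $A\notin G$. On a track $\theta$ where $A$ can be charged to $G$,
let $\pi$ and $\pi'$ be the incidence probabilities for $G$ and for $A$. Put
\[
\delta_\theta=s_\theta^2\,\pi\pi'\min\{1,\Lambda^{u-u'}\}.
\]
There are three cases.
\begin{itemize}
\item If $I'=I$, then $\delta_\theta=1$. This occurs on at most one track, because the two
families determine $I$.
\item If $I'$ comes before $I$, then $G$ is a target family and $A$ is a probe, so
$\delta_\theta=\Lambda^{t-t'}\le1/\Lambda$.
\item If $I'$ comes after $I$, then $t'<t$ and $u'\ge u+3t$, so
$\delta_\theta\le\Lambda^{t+t'-3t}\le1/\Lambda$.
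\end{itemize}
There are at most $q^2$ tracks, so $\sum_\theta\delta_\theta\le2$.

Condition on the incidences of $A$ and on the set $G_i$, and suppose that they satisfy (a)
and (b). The modes other than $i$ contribute to $\sum_{S\in G_i}D(S,A)$ a sum of independent
variables in $[0,1]$. Its mean is at most $2|G_i|\sum_\theta\delta_\theta\le4|G_i|$. It
exceeds $8|G_i|$ with probability at most $e^{-4|G_i|/3}=e^{-\Omega(q^3)}$. Mode $i$
contributes at most $|G_i|$ more.

Altogether there are $p^{O(1)}=e^{O(q\ln q)}$ conditions. A union bound proves the claim for
large $p$. Fix such an outcome.

\emph{Step 4: the error on one family.} Fix any frame and a family $G$, whose atoms have mass
$m_G$. Let $\rho_G$ be the average of $c(V(k^S))/m_G$ over $S\in G$. Suppose $G$ uses $(u,t)$
on the track of $i$. For every $S\in G_i$, the frame discards in mode $i$ the same subspace,
spanned by its first $\Lambda^u$ vectors. Call its projector $\Q_i^u$, and put
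$\tau^u_{i,A}=\Tr(\Q_i^u\mathbf P_{i,A})$. For $A$ incident to $i$ through $(u',t')$,
\[
f_{i,A}=\tau^u_{i,A}/\Lambda^{u'}\le\min\{1,\Lambda^{u-u'}\}.
\]
Keep only the modes of $C(S,A)$ in~\eqref{eq:atoms}, and use $1-e^{-x}\ge x/(1+x)$. This
gives
\[
c_A(V(k^S))\ge\frac{m_A}{1+D(S,A)}\sum_{i\in C(S,A)}f_{i,A}.
\]
By (c) and convexity, $1/(1+D(S,A))$ has average at least $1/10$ over $S\in G_i$. By (b),
$|G_i|/|G|\ge\pi/2$, where $\pi$ is the incidence probability for $G$ at $i$. Hence
\begin{equation}
\label{eq:family}
\rho_G\ge\frac1{20}\sum_{(i,A)}\frac{\pi\,m_A}{m_G\Lambda^{u'}}\,\tau^u_{i,A}
\ge\frac1{20}\sum_{(i,A)}\frac{\tau^u_{i,A}}{s_\theta\Lambda^u}.
\end{equation}
The sums run over all $(i,A)$ with $A$ charged to $G$ at $i$, and $\theta$ is the track of
$i$. We check the second inequality for each kind of family. For targets,
$\pi/m_G=1/(s_\theta\Lambda^u)$ and $m_A\ge\Lambda^{u'}$. For probes,
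$\pi/m_G=\Lambda^{-t}/(s_\theta\Lambda^u)$ and $m_A=\Lambda^{u'+t}$.

\emph{Step 5: summing over the families.} Fix a pair $I=(u,t)$ and a mode $i$ of its track.
Every atom incident to $i$ is charged at $i$ to one of the two families using $I$, except
for the targets of earlier pairs. By (b), the targets of an earlier pair $(u',t')$ own at
most $2\Lambda^{u'+t'}$ dimensions of this mode. The exponents $u'+t'$ are distinct and at
most $u-2$. These targets and the spare line thus occupy at most
$4\Lambda^{u-2}+1\le\Lambda^u/2$ dimensions. Since $\Tr\Q_i^u=\Lambda^u$, the charged atoms
satisfy $\sum_A\tau^u_{i,A}\ge\Lambda^u/2$.

The track $\theta$ has $n_\theta$ pairs and $s_\theta^2$ modes. Summing~\eqref{eq:family}
therefore gives
\[
\sum_G\rho_G\ge\frac1{40}\sum_\theta n_\theta s_\theta=\frac{\sigma\nu}{40}
\ge\frac{\sqrt{p\nu}}{80}
\]
for every frame. If a possibly random frame achieves ratio $\beta$, then
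Proposition~\ref{prop:task} gives $\mathbb E\,\rho_G\le\beta$ for each of the at most $3q$
families. By~\eqref{eq:nu},
\[
\beta\ge\frac{\sqrt{p\nu}}{240\,q}=\Omega\big(\sqrt{p\ln q}\big)
=\Omega\big(\sqrt{p\ln\ln p}\big).\qedhere
\]
\end{proof}

\section{Conclusion}

Fixing the output bases in advance does not force the factor $p+1$ of HOLRR. The unavoidable
factor is $2$ for one rank, tends to $5$ for a chain, and is $p^{1/2+o(1)}$ for all ranks.
With an exact Tucker solver, the chain bound improves on $p+1$ for $p\ge5$, and its
randomized form does so for $p\ge3$. The bound for all ranks improves on it only for large
$p$. We have not determined the optimal constants for small $p\ge2$, nor closed the gap
between $\sqrt{p\log\log p}$ and $\sqrt{p\log p}$.

\begin{thebibliography}{99}

\bibitem[Chen and Lin(2012)]{CL12}
Y.-N. Chen and H.-T. Lin.
Feature-aware label space dimension reduction for multi-label classification.
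In \emph{NIPS}, 2012.

\bibitem[Chrobak et~al.(2006)]{CKNY06}
M.~Chrobak, C.~Kenyon, J.~Noga, and N.~E. Young.
Oblivious medians via online bidding.
In \emph{LATIN}, 2006. arXiv:cs/0504103.

\bibitem[De~Lathauwer et~al.(2000)]{DDV00}
L.~De~Lathauwer, B.~De~Moor, and J.~Vandewalle.
A multilinear singular value decomposition.
\emph{SIAM J. Matrix Anal. Appl.}, 21(4), 2000.

\bibitem[Ezra et~al.(2024)]{ELPRU24}
T.~Ezra, S.~Leonardi, M.~Paw{\l}owski, M.~Russo, and S.~W. Umboh.
Universal optimization for non-clairvoyant subadditive joint replenishment.
arXiv:2407.15809, 2024.

\bibitem[Fahrbach and Ghadiri(2025)]{FG25}
M.~Fahrbach and M.~Ghadiri.
A tight lower bound for the approximation guarantee of higher-order singular value
decomposition. arXiv:2508.06693, 2025.

\bibitem[Ghadiri et~al.(2023)]{GFFM23}
M.~Ghadiri, M.~Fahrbach, G.~Fu, and V.~Mirrokni.
Approximately optimal core shapes for tensor decompositions.
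In \emph{ICML}, 2023.

\bibitem[Hillar and Lim(2013)]{HL13}
C.~J. Hillar and L.-H. Lim.
Most tensor problems are NP-hard.
\emph{J. ACM}, 60(6), 2013.

\bibitem[Jia et~al.(2005)]{JLNRS05}
L.~Jia, G.~Lin, G.~Noubir, R.~Rajaraman, and R.~Sundaram.
Universal approximations for TSP, Steiner tree, and set cover.
In \emph{STOC}, 2005.

\bibitem[Kolda and Bader(2009)]{KB09}
T.~G. Kolda and B.~W. Bader.
Tensor decompositions and applications.
\emph{SIAM Review}, 51(3), 2009.

\bibitem[Lin et~al.(2006)]{LNRW06}
G.~Lin, C.~Nagarajan, R.~Rajaraman, and D.~P. Williamson.
A general approach for incremental approximation and hierarchical clustering.
In \emph{SODA}, 2006.

\bibitem[Nouy(2015)]{Nouy15}
A.~Nouy.
Low-rank methods for high-dimensional approximation and model order reduction.
arXiv:1511.01554, 2015.

\bibitem[Rabusseau and Kadri(2016)]{RK16}
G.~Rabusseau and H.~Kadri.
Higher-order low-rank regression.
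arXiv:1602.06863, 2016.

\bibitem[Tai and Lin(2012)]{TL12}
F.~Tai and H.-T. Lin.
Multilabel classification with principal label space transformation.
\emph{Neural Computation}, 24(9), 2012.

\bibitem[Vannieuwenhoven et~al.(2014)]{VNVM14}
N.~Vannieuwenhoven, J.~Nicaise, R.~Vandebril, and K.~Meerbergen.
On generic nonexistence of the Schmidt--Eckart--Young decomposition for complex tensors.
\emph{SIAM J. Matrix Anal. Appl.}, 35(3), 2014.

\end{thebibliography}

\end{document}
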